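# The best block selection for sparse PCA: exact alignment and the limits of oracle optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Couillet and McKay showed that, for a fixed number of blocks of variables, one can find from the data a union of blocks on which principal component analysis (PCA) is asymptotically best aligned with the population eigenvector. We determine how short the blocks can be before this becomes impossible. The data are Gaussian with possibly correlated samples, and the dimension $N$ is proportional to the sample size. The eigenvector has comparable energies on blocks of length $L$ covering $k=o(N)$ variables, with $k$ more than polylogarithmic. The spike is $\theta$ times the PCA threshold of the support, with $\theta$ bounded.

If $\theta\to0$ and $L^{-1}\log(N/k)\to\beta<\infty$, the best squared alignment over all unions of blocks converges to the root $q$ of $\frac12\log\frac1{1-q}+(\frac q{1-q})^2=\beta$. If $L=o(\log(N/k))$, which includes selection among all $2^N$ subsets, it equals $1-(\kappa(\theta)+o(1))\sqrt{L/\log(N/k)}$, where the explicit constant $\kappa$ changes form at $\theta=\sqrt3$. The best selection then becomes perfectly aligned even in pure noise. Given $k$, it can be matched from the data at all bounded $\theta$ if and only if $L/\log(N/k)\to\infty$.

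*Keywords:* random matrix theory, sparse PCA, principal submatrices, oracle inequalities, large deviations.

## 1. Introduction

When variables are about as numerous as samples, the leading sample eigenvector is a biased estimate of its population counterpart. In the spiked model with covariance $I_N+\omega uu^*$ and $n$ independent samples, it is asymptotically orthogonal to $u$ if $\omega^2<\lim N/n$ (Baik and Silverstein, 2006; Paul, 2007). A standard remedy for sparse $u$ is to run PCA on a subset $\mathcal I$ of the variables (Johnstone and Lu, 2009). Its quality is measured by the alignment $a_{\mathcal I}=|u^*\hat u^e_{\mathcal I}|^2$, where $\hat u^e_{\mathcal I}$ is the resulting eigenvector padded with zeros.

Couillet and McKay (preprint) divide the variables into $K$ blocks and take as their target the *oracle* value $a_{\rm opt}$, the maximum of $a_{\mathcal I}$ over all unions of blocks. For fixed $K$, they attain it from the data, even under unknown correlation between samples. Finer blocks give a better target, the ideal being the best of all $2^N$ subsets. They recommend $K<\sqrt N$ as a rule of thumb. Later work on block structure has studied optimal weights for a fixed number of blocks (Baharav et al., 2025) and minimax rates (Su and Qiu, 2025). To our knowledge, the oracle value for fine blocks has not been determined.

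We compute it for sparse $u$. Let $L=N/K$, let $k=o(N)$ be the support size, and let $\theta$ be the spike strength in units of the phase transition on the support. The governing parameter is $\beta=L^{-1}\log(N/k)$. Under the assumptions of Section 2, our results are as follows.

1. For $\theta\to0$ and finite limiting $\beta$, the oracle value has an explicit limit that increases from $0$ to $1$ with $\beta$ (Theorem 1).
2. For $\beta\to\infty$ and every finite limiting $\theta$, we have $1-a_{\rm opt}\sim\kappa(\theta)/\sqrt\beta$. The usual transition at $\theta=1$ leaves no trace. Asymptotically, at least a quarter of the variables in the best set carry no signal (Theorem 2).
3. The oracle can be matched when $K=o(N/\log(N/k))$, far beyond $\sqrt N$. Otherwise, for weak spikes, no estimator of any kind matches it (Theorem 3).

In the regime of Couillet and McKay, where $\omega$ and $k/N$ are fixed, the gap between the oracle and every estimator can be arbitrarily close to $1$ for any fixed block length (Corollary 1).

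The mechanism is that noise variables can steer the eigenvector. The oracle adds a group whose centered covariance has a strongly negative direction, coupled to $u$. This raises the eigenvalue in direction $u$ while absorbing little of the eigenvector's mass. The main work is to show that such groups exist at the optimal entropy cost.

*Notation:* The transpose is $(\cdot)^*$. Matrix norms are $\|\cdot\|$ (operator) and $\|\cdot\|_F$ (Frobenius), and eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. A subscript $\mathcal I$ selects rows of a vector or data matrix, and a principal submatrix of a symmetric matrix. "Standard Gaussian" means having independent $\mathcal N(0,1)$ entries. Relative entropy is $\mathrm{KL}$. Random limits are in probability. Constants $C,c'>0$ do not depend on $n$ and may change between lines.

## 2. Model and assumptions

We observe
$$Y=\Sigma^{1/2}XT^{1/2},\qquad \Sigma=I_N+\omega uu^*,$$
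where $X\in\mathbb R^{N\times n}$ is standard Gaussian, $u$ is a deterministic unit vector and $\omega\ge0$. The rows are divided into blocks of length $L$, and $\mathcal K$ is the family of nonempty unions of blocks. All parameters may depend on $n$, which runs through any increasing sequence of integers. For a constant $C_0\ge1$, we assume the following.

* **(A1)** $N/n\to c\in(0,\infty)$. The matrix $T$ is deterministic and nonnegative definite, with $\|T\|\le C_0$ and $\operatorname{tr}T\ge n/C_0$.
* **(A2)** The vector $u$ is supported on some $\mathcal S\in\mathcal K$ of size $k$. Its squared norm on each block of $\mathcal S$ lies between $L/(C_0k)$ and $C_0L/k$.
* **(A3)** $k/N\to0$ and $\log k/\log\log N\to\infty$.

Assumption (A1) covers the sample correlations allowed by Couillet and McKay. With $\hat u_{\mathcal I}$ the leading unit eigenvector of $Y_{\mathcal I}Y_{\mathcal I}^*$, define
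$$a_{\mathcal I}=|u_{\mathcal I}^*\hat u_{\mathcal I}|^2,\qquad a_{\rm opt}=\max_{\mathcal I\in\mathcal K}a_{\mathcal I},\qquad \beta=\frac{\log(N/k)}L,\qquad \theta=\frac{\omega\operatorname{tr}T}{\sqrt{k\operatorname{tr}T^2}},$$
and let $\mathcal I_{\rm opt}$ be a maximizer. The objective $F_{\mathcal I}$ of Couillet and McKay is $\omega a_{\mathcal I}$. For $T=I_n$ we have $\theta=\omega\sqrt{n/k}$. Our last assumption is

* **(A4)** $\theta\to\theta_0\in[0,\infty)$ and $\beta\to\beta_0\in[0,\infty]$.

By invariance, we may take $T$ diagonal when studying $YY^*$. Put $\tau=T/\sqrt{\operatorname{tr}T^2}=\operatorname{diag}(\tau_j)$, so that $\operatorname{tr}\tau^2=1$, $\|\tau\|\le C/\sqrt n$ and $\operatorname{tr}\tau\asymp\sqrt n$. For a matrix $Z$ with $n$ columns, write
$$\mathsf W(Z)=Z\tau Z^*-(\operatorname{tr}\tau)I.$$
Set $W=\mathsf W(X)$. Then $\hat u_{\mathcal I}$ is the leading eigenvector of $M_{\mathcal I}$, where
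$$M=\mathsf W(\Sigma^{1/2}X)=\Sigma^{1/2}W\Sigma^{1/2}+\theta\sqrt k\,uu^*. \tag{1}$$
We also have
$$\|\mathsf W(Z)-\mathsf W(Z')\|_F\le\|\tau\|(\|Z\|+\|Z'\|)\|Z-Z'\|_F. \tag{2}$$
The event $\mathcal G=\{\|X\|\le C\sqrt n\}$ has probability at least $1-e^{-n}$. On it, $\|W\|\le C\sqrt n$ and $\|M-W\|\le C\sqrt k$.

Let $\bar u_{\mathcal I}=u_{\mathcal I}/\|u_{\mathcal I}\|$, chosen arbitrarily if $u_{\mathcal I}=0$, and let $Q_{\mathcal I}=|\bar u_{\mathcal I}^*\hat u_{\mathcal I}|^2$. Thus $a_{\mathcal I}=\|u_{\mathcal I}\|^2Q_{\mathcal I}$. Write $\mathbb P_0$ for the law when $\omega=0$. Under it, $Q_{\mathcal I}$ is $\mathrm{Beta}(\frac12,\frac{m-1}2)$ for $|\mathcal I|=m\ge2$. We shall use
$$\#\{\mathcal I\in\mathcal K:|\mathcal I|=m\}\le\exp\Big(\frac mL\log\frac{eN}m\Big),\qquad \mathbb P_0(Q_{\mathcal I}\ge q)\le(1-q)^{(m-1)/2}. \tag{3}$$
Finally, the likelihood ratio $\ell_u$ of $\Sigma^{1/2}X$ with respect to $X$ satisfies, for $\omega<1$ and any event $E$,
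$$\mathbb E_0[\ell_u\ell_{u'}]=\big(1-\omega^2(u^*u')^2\big)^{-n/2},\qquad\text{hence}\qquad \mathbb P(E)^2\le e^{C\theta^2k}\,\mathbb P_0(E) \tag{4}$$
for large $n$. The lemmas used below are proved in Section 5.

## 3. Results

### 3.1. Alignment of the best selection

Define
$$\Phi(q)=\frac12\log\frac1{1-q}+\Big(\frac q{1-q}\Big)^2,\qquad 0\le q<1,$$
and let $\mathsf q=\Phi^{-1}$, with $\mathsf q(\infty)=1$.

**Theorem 1 (Blocks of at least logarithmic length).** *Assume (A1)–(A4) with $\beta_0<\infty$. Then $a_{\rm opt}\ge\mathsf q(\beta_0)-o_P(1)$. If $\theta_0=0$, then $a_{\rm opt}\to\mathsf q(\beta_0)$.*

**Theorem 2 (Short blocks).** *Assume (A1)–(A4) with $\beta_0=\infty$, as is the case for $L=1$. Then*
$$\sqrt\beta\,(1-a_{\rm opt})\to\kappa(\theta_0)=\begin{cases}\sqrt{1-\theta_0^2/4},&\theta_0\le\sqrt3,\\[2pt] (\theta_0^2-1)^{-1},&\theta_0\ge\sqrt3.\end{cases}$$
*Moreover, $|\mathcal S\setminus\mathcal I_{\rm opt}|/k\to0$ and $k/|\mathcal I_{\rm opt}|\to\alpha_*$. Here $\alpha_*=\theta_0^2/4$ in the first case and $\alpha_*=4\theta_0^2/(1+\theta_0^2)^2$ in the second, so that $\alpha_*\le3/4$.*

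By comparison, PCA on the true support has limiting alignment $(1-\theta_0^{-2})_+$.

The constant comes from a one-dimensional problem. Put $\rho(x)=2$ for $x\le1$ and $\rho(x)=x+1/x$ for $x>1$, and define
$$\Psi(\alpha)=\frac{\max\{2,\rho(\theta_0)\sqrt\alpha\}-\theta_0\sqrt\alpha}{2\sqrt{1-\alpha}},\qquad 0\le\alpha<1. \tag{5}$$
The numerator is bounded away from zero, so $1/\Psi$ extends continuously to $[0,1]$. For $\sqrt\alpha\ge2/\rho(\theta_0)$, the function $\Psi$ increases. Below that point, its derivative has the sign of $\sqrt\alpha-\theta_0/2$. Its unique minimizer is therefore $\min\{\theta_0/2,2/\rho(\theta_0)\}^2=\alpha_*$, and $\Psi(\alpha_*)=\kappa(\theta_0)$.

### 3.2. Upper bounds

Set $m_+=N/\log\log(N/k)$, so that $k=o(m_+)$ and $m_+=o(n)$. For $m\ge m_+$,
$$\frac1L\log\frac{eN}m\le\frac{1+\log\log(\beta L)}L. \tag{6}$$

**Proof of the upper bound in Theorem 1.** Here $L\to\infty$ and $\theta\to0$. Fix $q\in(0,1)$ with $\Phi(q)>\beta_0$. By (4), it suffices to show that $\mathbb P_0(a_{\rm opt}\ge q)\le e^{-c'k}$, so we take $\omega=0$.

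By (A2), $a_{\mathcal I}\ge q$ forces $m=|\mathcal I|\ge qk/C_0$. The right side of (6) tends to zero, so (3) disposes of $m\ge m_+$. For each remaining $m$, there are at most $e^{(\beta_0+o(1))m}$ sets.

Fix a small $\varepsilon>0$. Outside an event of probability $e^{-c'k}$, all these sets satisfy
$$\lambda_1(W_{\mathcal I})\ge(2-\varepsilon)\sqrt m,\qquad \bar u_{\mathcal I}^*W_{\mathcal I}\bar u_{\mathcal I}\le\varepsilon\sqrt m,\qquad \|W_{\mathcal I}\|\le C\sqrt n, \tag{7}$$
provided $u_{\mathcal I}\ne0$. The first bound follows from Lemma 1(c), because $m\gg\log N$. The second follows from Lemma 1(b), because the quadratic form depends only on $\mathcal I\cap\mathcal S$, which takes at most $2^{k/L}=e^{o(k)}$ values.

Now fix $\mathcal I$. By orthogonal invariance, we may replace $\bar u_{\mathcal I}$ by an independent uniform unit vector
$$v=\pm\sqrt Q\,\hat u_{\mathcal I}+\sqrt{1-Q}\,w.$$
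Here $w$ is uniform on the unit sphere of $\hat u_{\mathcal I}^\perp$, and the beta variable $Q$ is independent of $(W_{\mathcal I},w)$. If $Q\ge q$ and (7) holds, then so does the event
$$E=\{w^*W_{\mathcal I}w\le-h\sqrt m,\ \|W_{\mathcal I}\|\le C\sqrt n\},\qquad h=\frac{(2-\varepsilon)q-\varepsilon}{1-q}.$$
On $E\cap\{Q\le1/n\}$ we have $v^*W_{\mathcal I}v\le-h\sqrt m+1$. Since $\mathbb P(Q\le1/n)\ge c'/\sqrt n$, Lemma 1(b) gives $\mathbb P(E)\le e^{-h^2m/4+o(m)}$.

By independence and (3), the probability that $Q_{\mathcal I}\ge q$ and (7) holds is at most $\exp\{-m(\Phi(q)-C\varepsilon-o(1))\}$. For small $\varepsilon$, a union bound completes the proof. ∎

**Proof of the upper bound in Theorem 2.** Call $\mathcal I$ *competitive* if $1-a_{\mathcal I}\le2/\sqrt\beta$. The right side of (6) is $o(\log\beta)$. Hence, by (3) and (4), with probability tending to one no competitive set has size at least $m_+$. By (A2), a competitive set satisfies $|\mathcal S\setminus\mathcal I|\le2C_0k/\sqrt\beta$.

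Write $j=|\mathcal I\setminus\mathcal S|$, $m=k+j$ and $\alpha=k/m$. We claim that, uniformly over competitive sets,
$$\begin{aligned}
\bar u_{\mathcal I}^*M_{\mathcal I}\bar u_{\mathcal I}/\sqrt m&=\theta_0\sqrt\alpha+o_P(1),\\
\lambda_1(M_{\mathcal I})/\sqrt m&\ge\max\{2,\rho(\theta_0)\sqrt\alpha\}-o_P(1),\\
\lambda_{\min}(M_{\mathcal I})/\sqrt m&\ge-2\sqrt{(1-\alpha)\beta}-o_P(\sqrt\beta).
\end{aligned} \tag{8}$$

The first line holds because $\|M_{\mathcal S}\|=O_P(\sqrt k)$, $u^*Mu/\sqrt k\to\theta_0$, and the zero-padded $\bar u_{\mathcal I}$ is within $o(1)$ of $u$.

For the second line, the quadratic forms of $M$ and $W$ agree on $u^\perp$. Thus $\lambda_1(M_{\mathcal I})\ge\lambda_2(W_{\mathcal I})$, and Lemma 1(c) gives the bound $2$. Next, $\lambda_1(M_{\mathcal S})/\sqrt k\to\rho(\theta_0)$ by Lemma 1(a). The component of $\hat u_{\mathcal S}$ orthogonal to $u$ has a uniform direction. It therefore has mass $o_P(1)$ on all sets of $O(k/\sqrt\beta)$ coordinates simultaneously. Restricting $\hat u_{\mathcal S}$ to $\mathcal I\cap\mathcal S$ gives a test vector that proves the other bound.

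For the third line, interlacing and (1) give $\lambda_{\min}(M_{\mathcal I})\ge-(1+\omega)\|W_{\mathcal I\cup\mathcal S}\|$. There are at most $e^{E_j}$ choices of $\mathcal I\setminus\mathcal S$, where
$$E_j=\frac jL\log\frac{eN}j\le\beta j+k,\qquad E_j=o(n),\qquad E_0=0.$$
Apply (17) with $t^2=4(1+\varepsilon)(E_j+m\log(3/\varepsilon)+m)$. The total failure probability for each $j$ is at most $2e^{-m}$. Letting $\varepsilon\downarrow0$ proves the third line.

Write $d=\bar u_{\mathcal I}^*M_{\mathcal I}\bar u_{\mathcal I}$. The spectral theorem gives $d\ge Q_{\mathcal I}\lambda_1+(1-Q_{\mathcal I})\lambda_{\min}$, an inequality of the type behind Hoffman's ratio bound. Consequently,
$$\frac1{\sqrt\beta\,(1-a_{\mathcal I})}\le\frac1{\sqrt\beta}\Big(1+\frac{d-\lambda_{\min}}{\lambda_1-d}\Big)\le\frac1{\Psi(\alpha)}+o_P(1). \tag{9}$$
Since $\kappa\le1$, this proves $\sqrt\beta(1-a_{\rm opt})\ge\kappa(\theta_0)-o_P(1)$.

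Section 3.4 proves the matching bound. It follows that $\mathcal I_{\rm opt}$ is competitive, and then (9) and the uniqueness of $\alpha_*$ give the remaining assertions of the theorem. ∎

### 3.3. Construction for blocks of logarithmic length

Both constructions first design a law for the selected rows under which the eigenvector is well aligned. Lemma 3 then finds a near copy of a sample from this law among the actual blocks.

**Proof of the lower bound in Theorem 1.** We may assume $\beta_0>0$, so that $L\asymp\log(N/k)$. Fix $q\in(0,1)$ and constants
$$\Phi(q)<\gamma_0<\gamma<\beta_0.$$
We use sets $\mathcal I\supset\mathcal S$ of size $m=kL$, for which $k=o(m)$ and $m=o(n)$. As $\|M-W\|=o_P(\sqrt m)$, it suffices to treat $W$, provided we obtain a spectral gap.

Rotate $\mathbb R^{\mathcal S}$ so that $u$ is the first coordinate vector. For a first row $x^*$ and remaining rows $Z\in\mathbb R^{(m-1)\times n}$, write
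$$\mathcal W=\mathcal W(x,Z)=m^{-1/2}\,\mathsf W\begin{pmatrix}x^*\\Z\end{pmatrix}.$$
Let $\mathcal A$ be the set of symmetric $m\times m$ matrices with $\lambda_1-\lambda_2\ge\delta$ whose leading eigenvector has squared first coordinate at least $q$. The constant $\delta>0$ is chosen in Step 1. Distances to $\mathcal A$ are in operator norm.

*Step 1: one Gaussian matrix.* We show that, for some $\varepsilon_n\to0$,
$$\mathbb P(\mathcal W\in\mathcal A,\ |\mathcal W_{11}|\le\varepsilon_n)\ge e^{-\gamma_0m}. \tag{10}$$
Take $\sigma>1$ and $h=q\rho(\sigma)/(1-q)$. Fix a unit vector $w\in\mathbb R^m$, and draw a unit vector $v$ uniformly in $w^\perp$. Consider the tilted law under which, given $v$, the columns are independent centered Gaussians with covariances
$$I+\sqrt m\,\tau_j\Theta,\qquad \Theta=\sigma vv^*-hww^*.$$

The row in direction $w$ is independent of the others and contributes $h^2m/4+o(m)$ to the relative entropy. The other rows contribute at most the logarithm of the second moment of their likelihood ratio. With $v'$ an independent copy of $v$, this is
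$$\begin{aligned}\log\mathbb E\prod_j\big(1-m\tau_j^2\sigma^2(v^*v')^2\big)^{-1/2}&\le\log\mathbb E\,e^{(1+o(1))m\sigma^2(v^*v')^2/2}\\&=\frac m2(\sigma^2-1-\log\sigma^2)+o(m),\end{aligned}$$
by Laplace's method for the beta law.

The tilt rescales the entries of two rows by factors that are uniformly $1+o(1)$. This shifts the corresponding diagonal entries of $\mathcal W$ by $\sigma+o_P(1)$ and $-h+o_P(1)$. It changes $O(m)$ other entries, each by a variable of mean square $o(1/m)$. So the tilted matrix is an untilted one plus $\Theta+o_P(1)$. By Lemma 1(a), with $v_1$ its leading eigenvector, the event
$$\lambda_1=\rho(\sigma)+o(1),\quad \lambda_2=2+o(1),\quad w^*v_1=o(1),\quad w^*\mathcal Ww=-h+o(1),\quad \|\mathcal W\|\le C \tag{11}$$
has tilted probability tending to one, for suitable deterministic error bounds. The inequality $\log(1/\mathbb P(E))\le(\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2)/\mathbb P'(E)$ shows that its untilted probability is at least
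$$\exp\{-m[h^2/4+(\sigma^2-1-\log\sigma^2)/2+o(1)]\}.$$

By invariance, the same bound holds with $w$ uniform and independent of $\mathcal W$. Let $w'$ be its normalized projection on $v_1^\perp$. With an independent sign and an independent beta variable $Q$, the vector $u'=\pm\sqrt Q\,v_1+\sqrt{1-Q}\,w'$ is uniform and independent of $\mathcal W$.

The event $q\le Q\le q+1/m$ has probability $(1-q)^{m/2}e^{o(m)}$. Together with (11), it gives
$$u'^*\mathcal Wu'=q\rho(\sigma)-(1-q)h+o(1)=o(1).$$
The total exponent tends to $\Phi(q)$ as $\sigma\downarrow1$. Choosing $\sigma$ close to $1$ and $\delta=(\rho(\sigma)-2)/2$ proves (10).

*Step 2: fixing the first row.* Enlarge $\varepsilon_n\to0$ so that $m\varepsilon_n^2\to\infty$ and $n\varepsilon_n^2/m\to\infty$. Call $x$ *typical* if
$$|x^*\tau x-\operatorname{tr}\tau|\le\varepsilon_n\sqrt m,\qquad \big|\|\tau x\|^2-1\big|\le\varepsilon_n.$$
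The actual first row is typical with probability tending to one. The second condition fails with probability at most $2e^{-c'n\varepsilon_n^2}$. So (10) gives a typical $x'$ with $\mathbb P_Z(\mathcal W(x',Z)\in\mathcal A)\ge\frac12e^{-\gamma_0m}$.

For any typical $x$, apply Lemma 2(b) to $x$ and to $x'$ with the same $G$ and $X'$. The two normalized matrices differ by $o(1)$ outside an event of probability $2e^{-2\gamma_0m}$. Therefore, uniformly over typical $x$,
$$\mathbb P_Z\big(\operatorname{dist}(\mathcal W(x,Z),\mathcal A)\le o(1)\big)\ge\tfrac14e^{-\gamma_0m}. \tag{12}$$

*Step 3: a smoothed law and its marginals.* Fix a typical $x$ and a constant $r>0$. Let $P_0$ be the standard Gaussian law of $Z$, and let $P=fP_0$ be the probability law with
$$f(Z)\propto\exp\big(-\beta_0m\min\{1,\operatorname{dist}(\mathcal W(x,Z),\mathcal A)/r\}\big).$$
By (12), $f\le e^{\gamma(m-1)}$ for large $n$, and $P(\operatorname{dist}(\mathcal W,\mathcal A)\ge r)\le e^{-(\beta_0-\gamma)m}$. Also, $f(OZ)=f(Z)$ for orthogonal $O$.

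For a set $\mathcal D$ of rows of $Z$, let $f_{\mathcal D}=\mathbb E_{P_0}[f\mid Z_{\mathcal D}]$. We claim that, for $0<s\le1$,
$$\mathbb E_{P_0}f_{\mathcal D}^{1+s}=\mathbb E_Pf_{\mathcal D}^s\le2\exp(s\gamma|\mathcal D|+Cs^2m). \tag{13}$$

Call $Z$ *regular* if $\|\mathcal W(x,Z)\|\le C_1$ and $\|Z\tau\|\le C_1$. Regularity is preserved by $Z\mapsto OZ$. For large $C_1$, Lemmas 1(b) and 2(b) show that it fails with $P_0$-probability at most $e^{-2\beta_0m}$. Irregular matrices thus contribute at most $1$ to $\mathbb E_Pf_{\mathcal D}^s$.

For regular $Z$, we bound the slope of $t\mapsto\log f_{\mathcal D}(e^{tR}Z)$ at $t=0$, where $R$ is antisymmetric. The function $f_{\mathcal D}$ is locally Lipschitz and invariant under rotations within $\mathcal D$. So only the displacement $Z_{\mathcal D}\mapsto Z_{\mathcal D}+tR_{\mathcal D\mathcal D^c}Z_{\mathcal D^c}$ matters.

Write $f_{\mathcal D}=\mathbb E f(Z_{\mathcal D},Z')$, with $Z'$ standard Gaussian. The matrix $Z_{\mathcal D^c}\tau(x,Z_{\mathcal D}^*)$ is an off-diagonal block of $\sqrt m\,\mathcal W(x,Z)$. The displacement therefore moves $\mathcal W(x,(Z_{\mathcal D},Z'))$ at speed at most
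$$2\|R\|\big(C_1+m^{-1/2}\|Z_{\mathcal D^c}\tau Z'^*\|\big).$$
The slope of $\log f_{\mathcal D}$ is at most $\beta_0m/r$ times the mean of this speed under the density $f(Z_{\mathcal D},\cdot)/f_{\mathcal D}$. That density is at most $e^{\beta_0m}$, while under the Gaussian law
$$\mathbb P\big(\|Z_{\mathcal D^c}\tau Z'^*\|>C_1(2+t)\sqrt m\big)\le e^{-mt^2/2}.$$
The mean speed is thus $O(\|R\|)$. The same holds along the whole orbit of $Z$, so $O\mapsto\log f_{\mathcal D}(OZ)$ is $Cm$-Lipschitz on $SO(m-1)$.

A $\Lambda$-Lipschitz function $F$ on $SO(d)$ satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{Cs^2\Lambda^2/d}$ under Haar measure (Meckes, 2019, Chapter 5). With $\psi(Z)=\mathbb E_O\log f_{\mathcal D}(OZ)$, we obtain
$$\mathbb E_Pf_{\mathcal D}^s\le1+e^{Cs^2m}\,\mathbb E_Pe^{s\psi}.$$

Let $P'\propto e^{s\psi}P$, which is again rotation invariant. Han's inequality (Han, 1978) states that, relative to a product measure, the average divergence of the marginals on a given fraction of the coordinates is at most that fraction of the total divergence. All row sets of a given size have the same divergence under $P'$. Hence
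$$\mathbb E_{P'}\psi=\mathbb E_{P'}\log f_{\mathcal D}\le\mathrm{KL}(P'_{\mathcal D}\|P_{0,\mathcal D})\le\frac{|\mathcal D|}{m-1}\mathrm{KL}(P'\|P_0)\le\mathrm{KL}(P'\|P)+\gamma|\mathcal D|.$$
It follows that $\log\mathbb E_Pe^{s\psi}=s\mathbb E_{P'}\psi-\mathrm{KL}(P'\|P)\le s\gamma|\mathcal D|$, which proves (13).

*Step 4: selection.* Apply Lemma 3 conditionally on $x$. The common part consists of the other $k-1$ rows of $X_{\mathcal S}$. Take $b=(m-k)/L$ groups of $p=\lfloor(N-k)/(m-k)\rfloor$ blocks outside $\mathcal S$. Since $L^{-1}\log p\to\beta_0$, we have $p\ge e^{\gamma L}$ for large $n$.

Take $s=L^{-1/2}$. By (13), the hypothesis of the lemma holds with $\Delta=\gamma k+Csm+s^{-1}\log2$. Both $\Delta$ and $b/s$ are $o(m)$. By (2), there is then a set $\mathcal I\in\mathcal K$ for which $W_{\mathcal I}/\sqrt m$, and hence $M_{\mathcal I}/\sqrt m$, is within $r+o_P(1)$ of $\mathcal A$.

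The Davis–Kahan inequality gives $a_{\mathcal I}\ge q-Cr/\delta-o_P(1)$, with $C$ absolute. Let $r\downarrow0$ and then $q\uparrow\mathsf q(\beta_0)$. ∎

### 3.4. Construction for short blocks

The error term in (13) is too large for bounded $L$, so here we use an explicit law.

**Proof of the lower bound in Theorem 2.** Fix $\varepsilon\in(0,1)$ and $\alpha\in(0,1)$ with $\rho(\theta_0)\sqrt\alpha\le2$. Choose a multiple $j$ of $L$ such that $m=k+j$ satisfies $k/m\to\alpha$. We look for a set $\mathcal I=\mathcal S\cup\mathcal J$ with $|\mathcal J|=j$, and regard $u$ as a vector of $\mathbb R^{\mathcal S}$.

Call a quantity *negligible* if it is $o_P(\beta^{-a})$ for every $a$. By (A3), this is true of $m^{-1/2}$, $\sqrt{m/n}$, $\omega$ and $\delta:=e^{-\sqrt\beta}$.

Condition on $X_{\mathcal S}$, and set
$$A=M_{\mathcal S}/\sqrt m,\qquad H=(\Sigma^{1/2}X)_{\mathcal S}\,\tau,\qquad V=(HH^*)^{-1/2}H,\qquad \Pi_V=V^*V.$$
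Let $e$ be the leading eigenvector of $A$. By Lemmas 1(a) and 2(c), we may assume that $\|A\|=O(1)$, $u^*Au\to\theta_0\sqrt\alpha$ and $\lambda_1(A)\le2+o(1)$, and that $\|HH^*-I\|$ is negligible. Define
$$\lambda=2+\varepsilon,\qquad h=2(1-\varepsilon)\sqrt{(1-\alpha)\beta},\qquad \eta=\frac{\lambda-u^*Au}{\lambda+h},\qquad z=\frac{(\lambda I-A)u}{\sqrt\eta}.$$
Then $\eta\asymp\beta^{-1/2}$ and $\|z\|^2=O(\sqrt\beta)$.

*Step 1: the law.* Let $y\in\mathbb R^j$ have all entries $j^{-1/2}$, and let $O$ be an isometry from $\mathbb R^{j-1}$ onto $y^\perp$. The designed rows are $y\xi^*+OZ$, where
$$\xi\sim\mathcal N(\mu,I-\Xi),\qquad \mu=\sqrt m\,V^*z,\qquad \Xi=(1-\delta^2)\Pi_V+h\sqrt m\,\Pi_V^\perp\tau\Pi_V^\perp.$$
This is well defined for large $n$, because $h\sqrt m\|\tau\|\to0$.

Let $\zeta$ be the unit vector along $\Pi_V^\perp\tau\xi$, and let $\Pi$ project onto the span of $V^*u$, $V^*e$ and $\zeta$. We take
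$$Z=Z_0\big(I-(1-\delta)\Pi\big),$$
with $Z_0$ an independent standard Gaussian matrix. As in Lemma 2(b), we realize it as $Z_0=X'+(G-X'V^*)V$.

*Step 2: its marginals.* Let $\mathcal D$ be a nonempty set of $tj$ designed rows. Given $\xi$, these rows depend on at most $|\mathcal D|$ orthonormal combinations of the rows of $Z$. The combinations are independent, and each has density at most $\delta^{-3}$ relative to a standard Gaussian vector. So the marginal density satisfies $f_{\mathcal D}\le\delta^{-3|\mathcal D|}\tilde f_{\mathcal D}$, where $\tilde f_{\mathcal D}$ is obtained with $Z_0$ in place of $Z$.

Under $\tilde f_{\mathcal D}$, the normalized sum of the rows is $\mathcal N(\sqrt t\,\mu,I-t\Xi)$. The orthogonal row combinations are independent and standard. Put $g(x)=-\log(1-x)-s^{-1}\log(1+sx)$. A Gaussian integral gives
$$\begin{aligned}\frac1s\log\mathbb E\tilde f_{\mathcal D}^{1+s}&=\frac{1+s}2\,t\,\mu^*(I+st\Xi)^{-1}\mu+\frac12\operatorname{tr}g(t\Xi)\\&\le t\Big(\frac{1+s}2\|\mu\|^2+\frac12\operatorname{tr}g(\Xi)\Big),\end{aligned}$$
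because $g$ is convex and $g(0)=0$.

Take $s=\varepsilon$. We have $g(1-\delta^2)\le2\sqrt\beta$, and $g(x)\sim(1+s)x^2/2$ as $x\to0$. Hence, for large $n$,
$$\frac1s\log\mathbb Ef_{\mathcal D}^{1+s}\le|\mathcal D|\Big((1+o(1))\frac{(1+\varepsilon)h^2m}{4j}+O(\sqrt\beta)\Big)\le(1-\varepsilon)\beta|\mathcal D|.$$

Apply Lemma 3 with no common part, $\Delta=0$, $\gamma=(1-\varepsilon)\beta$, $b=j/L$ and $p=\lfloor(N-k)/j\rfloor\ge c'e^{\beta L}$. It yields a union of blocks $\mathcal J$ and a coupling such that
$$\mathbb E\|X_{\mathcal J}-(y\xi^*+OZ)\|_F^2\le Cm\,e^{-\varepsilon^2\beta}.$$
By (2), replacing $X_{\mathcal J}$ by the designed rows changes $M_{\mathcal I}/\sqrt m$ negligibly.

*Step 3: the resulting matrix.* Let $\Pi_0$ project $\mathbb R^{\mathcal S}$ onto the span of $u$ and $e$. In the decomposition $\mathbb R^{\mathcal S}\oplus\mathbb Ry\oplus y^\perp$, the matrix $M_{\mathcal I}/\sqrt m$ differs negligibly from
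$$\bar M=\begin{pmatrix}A&z&B^*\\ z^*&-h&0\\ B&0&A'\end{pmatrix},\qquad B=\frac{G(I-\Pi_0)}{\sqrt m},\qquad A'=\frac{\mathsf W(X')}{\sqrt m}. \tag{14}$$
We check the five new blocks in turn.

* We have $V\xi\sim\mathcal N(\sqrt m\,z,\delta^2I_k)$, so $H\xi/\sqrt m-z$ is negligible.
* The variable $\xi^*\tau\xi-\operatorname{tr}\tau$ has variance $O(1)$. Its mean is $\mu^*\tau\mu-\operatorname{tr}(\tau\Xi)=-h\sqrt m(1+O(k/n))+O(m\sqrt{\beta/n})$.
* Since $\Pi V^*=V^*\Pi_0$, we have $ZH^*=G(I-(1-\delta)\Pi_0)(HH^*)^{1/2}$.
* The norm $\|\Pi_V\tau\xi\|$ is negligible and $\|\tau\xi\|=O_P(1)$. So $(I-(1-\delta)\Pi)\tau\xi$ is negligible. It is independent of $Z_0$, so $Z\tau\xi/\sqrt m$ is negligible too.
* The matrix $Z-X'$ has norm $O_P(\sqrt m)$, and its rows lie in the span of $\zeta$ and the rows of $V$. By Lemma 2(a), $(\mathsf W(Z)-\mathsf W(X'))/\sqrt m$ is negligible.

Since $Bu=0$, the definitions of $z$ and $\eta$ give the exact identity
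$$\bar M\begin{pmatrix}u\\ \sqrt\eta\\ 0\end{pmatrix}=\lambda\begin{pmatrix}u\\ \sqrt\eta\\ 0\end{pmatrix}. \tag{15}$$

*Step 4: this eigenvalue is the largest.* Delete the middle row and column of (14). By interlacing, it suffices to show that the remaining matrix has largest eigenvalue at most $2+o_P(1)$. Since $Be=0$, the vector $(e,0)$ is an eigenvector, with eigenvalue at most $2+o(1)$.

On $e^\perp$, the projection $I-\Pi_0$ is the average of the identity and the orthogonal map $I-2\Pi_0$. The matrix on $(e,0)^\perp$ is therefore the average of two matrices, each distributed as
$$\begin{pmatrix}A|_{e^\perp}&G_1^*/\sqrt m\\ G_1/\sqrt m&A'\end{pmatrix},$$
with $G_1$ standard Gaussian and $A,G_1,A'$ independent.

The law of the largest eigenvalue of this matrix depends on $A|_{e^\perp}$ only through its eigenvalues, and it increases with them. By interlacing, they are at most the corresponding eigenvalues of the compression of $A$ to $u^\perp$. That compression is a pure noise matrix of size $k-1$.

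Make this replacement and undo the conditioning on $X_{\mathcal S}$. By Lemma 2(b,c), the result is within $o_P(1)$ of a normalized pure noise matrix of size $m-2$. Lemma 1(a) and the convexity of $\lambda_1$ give the required bound.

Thus (15) is the leading eigenpair of $\bar M$, with gap at least $\varepsilon-o_P(1)$. By the Davis–Kahan inequality, $a_{\mathcal I}-(1+\eta)^{-1}$ is negligible, and
$$\sqrt\beta\,(1-a_{\rm opt})\le\frac{2+\varepsilon-\theta_0\sqrt\alpha}{2(1-\varepsilon)\sqrt{1-\alpha}}+o_P(1).$$
Letting $\varepsilon\downarrow0$ and $\alpha\to\alpha_*$ gives $\kappa(\theta_0)$. ∎

### 3.5. When the oracle can be matched

The following rule is a sparse form of the score maximization of Couillet and McKay. It uses $k$, but not $u$, $\mathcal S$, $\omega$ or $T$. Let $\hat M$ be the traceless part of $YY^*$, rescaled to have Frobenius norm $N$. For $\varepsilon\in(0,1)$, let $\hat{\mathcal I}_\varepsilon$ maximize
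$$\hat s_{\mathcal I}=\sqrt{\big(\lambda_1(\hat M_{\mathcal I})^2-4|\mathcal I|\big)_+/k}\qquad\text{over }\mathcal I\in\mathcal K\text{ with }\varepsilon k\le|\mathcal I|\le k/\varepsilon.$$

**Theorem 3 (Range of oracle optimality).** *Assume (A1)–(A4).*

*(i) If $\beta_0=0$, then $\mathbb P(a_{\hat{\mathcal I}_\varepsilon}\ge a_{\rm opt}-C\varepsilon)\to1$, where $C$ depends only on $C_0$ and $\theta_0$.*

*(ii) Suppose $\beta_0>0$ and $\limsup n\omega^2/k<1$. Let $\hat v$ be any unit-vector estimator, possibly using $\mathcal S$, $\omega$ and $T$. There are vectors $u$ with entries $\pm k^{-1/2}$ on $\mathcal S$ for which*
$$\mathbb E|u^*\hat v|^2=O(k^{-1/2}),\qquad a_{\rm opt}\ge\mathsf q(\beta_0)-o_P(1).$$

*Proof.* (i) If $\theta_0=0$, then $a_{\rm opt}\to0$ by Theorem 1, so assume $\theta_0>0$. Sets smaller than $\varepsilon k$ have $a_{\mathcal I}\le C_0\varepsilon$. For fixed $q\in(0,1)$, (3) shows that some set larger than $k/\varepsilon$ has $a_{\mathcal I}\ge q$ with $\mathbb P_0$-probability at most $e^{-qk/(3\varepsilon)}$. By (4), all these larger sets have $a_{\mathcal I}\le C\varepsilon$ with probability tending to one.

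There remain $e^{o(k)}$ sets. For such a set, put $m=|\mathcal I|$ and $\theta_{\mathcal I}=\theta\|u_{\mathcal I}\|^2\sqrt{k/m}$. As Couillet and McKay observe, $Y_{\mathcal I}$ follows a spiked model with strength $\omega\|u_{\mathcal I}\|^2$ and direction $\bar u_{\mathcal I}$. Lemma 1(a) therefore gives, for each fixed real $t$ and every deterministic sequence of such sets,
$$\lambda_1\big(M_{\mathcal I}/\sqrt m+t\bar u_{\mathcal I}\bar u_{\mathcal I}^*\big)-\rho(\theta_{\mathcal I}+t)\to0. \tag{16}$$
On $\mathcal G$, this eigenvalue is a $C/\sqrt m$-Lipschitz function of $X$. Gaussian concentration for a Lipschitz extension and a union bound make (16) uniform over the sets.

The eigenvalue is convex in $t$, with subgradient $Q_{\mathcal I}$ at $0$, and $\rho'$ is uniformly continuous. Hence $Q_{\mathcal I}-\rho'(\theta_{\mathcal I})\to0$ uniformly.

Chebyshev's inequality gives $\operatorname{tr}W/N\to0$ and $\|W\|_F/N\to1$. The matrix $M-W$ has rank at most two and norm $O_P(\sqrt k)$. So $\hat M=(1+o_P(1))M+o_P(1)I$. Since $\sqrt{\rho(x)^2-4}=x\rho'(x)$, we get $\hat s_{\mathcal I}=\theta_0a_{\mathcal I}+o_P(1)$ uniformly. This proves (i).

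(ii) The bound on $a_{\rm opt}$ follows from Theorems 1 and 2. The other bound is a standard second-moment estimate (Banks et al., 2018; Perry et al., 2018). Let $u,u'$ have independent uniform signs, and put $R=u^*u'$. The Cauchy–Schwarz inequality and (4) give
$$\big(\mathbb E_u\mathbb E|u^*\hat v|^2\big)^2\le\mathbb E_0\big\|\mathbb E_u[\ell_u\,uu^*]\big\|_F^2\le\mathbb E\Big[R^2\exp\frac{n\omega^2R^2}{2(1-\omega^2)}\Big].$$
Since $\mathbb P(|R|\ge t)\le2e^{-kt^2/2}$, the right side is $O(1/k)$ whenever $\limsup n\omega^2/(k(1-\omega^2))<1$. Some sign pattern has expected alignment at most the average. ∎

We now return to a fixed spike and a support of size proportional to $N$.

**Corollary 1.** *Assume (A1), and fix $L\ge1$ and $\eta>0$. For all sufficiently small $\varepsilon>0$, the following holds when $k/N\to\varepsilon$ and $\omega=\sqrt{c\varepsilon}/2$. For every sequence of estimators $\hat v$, there are vectors $u$ with entries $\pm k^{-1/2}$ on $\mathcal S$ such that*
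$$\mathbb E|u^*\hat v|^2\to0,\qquad \liminf\mathbb E\,a_{\rm opt}\ge1-\eta.$$

*Proof.* We have $n\omega^2/k\to1/4$, so the preceding second-moment estimate applies for small $\varepsilon$.

Suppose the bound on $a_{\rm opt}$ failed, for some sign patterns, along a sequence $\varepsilon_i\to0$. For each $i$, choose a sufficiently large $n_i$ at which $\mathbb Ea_{\rm opt}<1-\eta$, $\sqrt N\le k\le2\varepsilon_iN$ and $\theta\le1$. A subsequence satisfies (A1)–(A4) with $\beta_0=\infty$. This contradicts Theorem 2. ∎

### 3.6. Connection to existing results

The scale $L\asymp\log(N/k)$ is familiar from block-sparse recovery. There it balances the cost of locating the blocks against the cost of estimating their entries (Baraniuk et al., 2010). Theorem 1 gives an exact law for the oracle on this scale.

Extreme eigenvalues over small principal submatrices of Wishart and Wigner matrices were studied by Cai et al. (2021). Feng et al. (2022) also describe the eigenvector of the extremal submatrix of fixed size, and Bhamidi et al. (2017) treat submatrices of extreme average. The third estimate in (8) is of this kind. Our objective differs in that it requires control of both ends of the spectrum and of a prescribed eigenvector direction at once.

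Large deviations of the alignment for a single spiked Gaussian matrix are due to Biroli and Guionnet (2020). In pure noise, a union bound over single-matrix deviations gives only $a_{\rm opt}\le1-e^{-2\beta_0}+o_P(1)$. Theorem 1 shows that this is not sharp for any $\beta_0\in(0,\infty)$. The missing term $(q/(1-q))^2$ arises because $u^*Wu$ is shared by all sets containing the support, so adding variables cannot make it atypical.

The proof of Lemma 3 combines known tools. It uses planting, as in Achlioptas and Coja-Oghlan (2008) and Mossel et al. (2022), the Rényi estimate from soft covering (Hayashi, 2006), and the transport inequality of Talagrand (1996).

## 4. Discussion and future perspectives

The best of all $2^N$ subsets is usually set aside because it is expensive to find. In the regime studied here, there is also a statistical obstruction. The maximizer uses its knowledge of $u$ to pick noise variables that steer the eigenvector, and it succeeds even when the data do not depend on $u$. The realized best selection is a sound benchmark at all bounded signal levels exactly when blocks are much longer than $\log(N/k)$.

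Several questions remain open. When $\theta_0$ and $\beta_0$ are both positive and finite, Theorem 1 gives only a lower bound, and we have not determined the limit. For a fixed support fraction, Corollary 1 applies only when that fraction is small. The rule in Theorem 3(i) is an exhaustive search, and we make no claim about efficient algorithms. Finally, the rates in Theorem 2 are logarithmic, so moderate dimensions may be far from the limit.

## 5. Technical lemmas

Throughout this section, $m\to\infty$ and $m=o(n)$.

**Lemma 1 (Pure noise).** *Let $Z\in\mathbb R^{m\times n}$ be standard Gaussian and $\mathcal W=\mathsf W(Z)/\sqrt m$.*

*(a) The extreme eigenvalues of $\mathcal W$ tend to $\pm2$. For orthonormal $v,w$ independent of $Z$ and real $\sigma$, we have $\lambda_1(\mathcal W+\sigma vv^*)\to\rho(\sigma)$. If $\sigma>1$ and $h>0$, the two largest eigenvalues of $\mathcal W+\sigma vv^*-hww^*$ tend to $\rho(\sigma)$ and $2$, and its leading eigenvector is asymptotically orthogonal to $w$.*

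*(b) For a fixed unit vector $v$ and $t>0$,*
$$\mathbb P(v^*\mathsf W(Z)v\le-t)\le e^{-t^2/4},\qquad \mathbb P(v^*\mathsf W(Z)v\ge t)\le e^{-t^2/(4+4\|\tau\|t)}.$$
*For $0<\varepsilon<1/2$,*
$$\mathbb P\big(\|\mathsf W(Z)\|\ge t/(1-2\varepsilon)\big)\le2(3/\varepsilon)^me^{-t^2/(4+4\|\tau\|t)}. \tag{17}$$

*(c) For fixed $\varepsilon,C>0$ and large $n$, $\mathbb P(\lambda_2(\mathcal W)\le2-\varepsilon,\ \|Z\|\le C\sqrt n)\le e^{-c'm^2}$. This is uniform over any range of $m$ whose lower end tends to infinity and whose upper end is $o(n)$.*

*Proof.* (a) The empirical spectral law of $\mathcal W$ tends to the semicircle law on $[-2,2]$ (Wang and Paul, 2014).

For the edges, let $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ be independent standard Gaussian vectors. For unit vectors $a,b$, put
$$F(a,b)=\|\tau^{1/2}b\|\,g^*a+g'^*\tau^{1/2}b.$$
By the Slepian–Gordon inequalities (Gordon, 1985), the upper tail of the largest singular value of $Z\tau^{1/2}$ is at most twice that of $\max_{a,b}F$. The lower tail of the smallest is at most twice that of $\min_a\max_bF$.

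Set $r=\|\tau^{1/2}g'\|$ and $b_0=\tau^{1/2}g'/r$, so that $g'^*\tau^{1/2}b=r-r\|b-b_0\|^2/2$. Optimizing over $\|b-b_0\|$ in the first case and taking $b=b_0$ in the second gives
$$\max_{a,b}F\le r+\frac{\|g\|\|\tau g'\|}r+\frac{\|\tau\|\|g\|^2}{2r},\qquad \min_a\max_bF\ge r-\frac{\|g\|\|\tau g'\|}r.$$
Here $r^2=\operatorname{tr}\tau+O_P(1)$, $\|\tau g'\|\to1$ and $\|g\|/\sqrt m\to1$. The squares of the two bounds are thus $\operatorname{tr}\tau\pm2\sqrt m+o_P(\sqrt m)$, which proves convergence of the edges.

The matrix $\mathcal W$ is orthogonally invariant. The remaining assertions are then the semicircle case of Benaych-Georges and Nadakuditi (2011, Theorems 2.1 and 2.2), applied along subsequences.

(b) The quadratic form has the law of $\sum_j\tau_j(g_j^2-1)$. Its log-Laplace transform is at most $s^2$ for $s\le0$, and at most $s^2/(1-2\|\tau\|s)$ for $0<s<1/(2\|\tau\|)$. Chernoff's bound gives the tails, and an $\varepsilon$-net of the sphere gives (17).

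(c) Let $\chi(x)=\min\{1,(x-2+\varepsilon)_+\}$. The statistic $m^{-1}\operatorname{tr}\chi(\mathcal W)$ tends to a positive constant along every admissible sequence $m$. By (2) and the Hoffman–Wielandt inequality, it is $O(1/m)$-Lipschitz on $\{\|Z\|\le C\sqrt n\}$. It is at most $1/m$ when $\lambda_2\le2-\varepsilon$. Gaussian concentration for a Lipschitz extension gives the claim. ∎

**Lemma 2 (Decoupling).** *Let $d,m'\le m$, and let $X'\in\mathbb R^{m'\times n}$ and $G\in\mathbb R^{m'\times d}$ be independent and standard Gaussian. For each $a>0$ there is $C_a$ such that each bound in (a) and (b) holds with probability at least $1-e^{-am}$.*

*(a) For deterministic $V\in\mathbb R^{d\times n}$ with orthonormal rows, and simultaneously for all $E$,*
$$\|\mathsf W(X'+EV)-\mathsf W(X')\|\le C_a(\sqrt m+\|E\|)^2/\sqrt n.$$

*(b) Let $X_1\in\mathbb R^{d\times n}$ be deterministic with $H=X_1\tau$ of rank $d$, and put $V=(HH^*)^{-1/2}H$. Then $X_2=X'+(G-X'V^*)V$ is standard Gaussian, and*
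$$\left\|\mathsf W\begin{pmatrix}X_1\\X_2\end{pmatrix}-\begin{pmatrix}\mathsf W(X_1)&G^*\\G&\mathsf W(X')\end{pmatrix}\right\|\le C_a\Big(\sqrt m\,\|HH^*-I\|+\frac m{\sqrt n}\Big).$$

*(c) If instead $X_1$ is standard Gaussian, then $\|HH^*-I\|=O_P(\sqrt{d/n})$.*

*Proof.* (a) The difference is $EV\tau X'^*+X'\tau V^*E^*+EV\tau V^*E^*$. The matrix $V\tau X'^*$ has the law of $(V\tau^2V^*)^{1/2}$ times a standard Gaussian $d\times m'$ matrix. Its norm is at most $C_a\sqrt{m/n}$ with the stated probability.

(b) The matrix $X_2$ is obtained by resampling the component of $X'$ in the row space of $V$. Its cross term with $X_1$ is exactly $X_2H^*=G(HH^*)^{1/2}$. Apply (a) with $E=G-X'V^*$, and bound $\|G\|$ and $\|E\|$ by $C_a\sqrt m$.

(c) We have $HH^*-I=X_1\tau^2X_1^*-(\operatorname{tr}\tau^2)I$. The net argument of Lemma 1(b), with weights $\tau_j^2$, bounds its norm by $O_P(\sqrt d\,\|\tau\|+d\|\tau\|^2)$. ∎

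**Lemma 3 (Selection).** *Let $\xi_0$ and $\xi_{i,l}$, for $i\le b$ and $l\le p$, be independent standard Gaussian arrays, with the $\xi_{i,l}$ all of the same shape. Let $f$ be a probability density for $(\zeta_0,\ldots,\zeta_b)$ relative to the standard Gaussian law. For $D\subset\{1,\ldots,b\}$, let $f_D$ be the marginal density of $(\zeta_0,(\zeta_i)_{i\in D})$. Suppose that, for some $s\in(0,1]$ and all $D$, the Gaussian expectation satisfies*
$$\mathbb Ef_D^{1+s}\le e^{s(\Delta+\gamma L|D|)}.$$
*Then, on an extended probability space, there are indices $l_1,\ldots,l_b$ and an array $\zeta$ with density $f$ such that*
$$\mathbb E\big\|(\xi_0,\xi_{1,l_1},\ldots,\xi_{b,l_b})-\zeta\big\|_F^2\le2\Delta+\frac{2b}s\Big(\frac{e^{\gamma L}}p\Big)^s.$$

*Proof.* Define a planted law $P$ for the whole collection as follows. Draw $l\in\{1,\ldots,p\}^b$ uniformly. Place a sample $\zeta$ from $f$ in the positions $0,(1,l_1),\ldots,(b,l_b)$, and fill the other positions with independent standard Gaussian arrays. Relative to the Gaussian law $P_0$, the collection has density
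$$F=p^{-b}\sum_{l'}f(\xi_0,\xi_{1,l'_1},\ldots,\xi_{b,l'_b}).$$

Given $(l,\zeta)$, the term indexed by $l'$ has mean $f_D(\zeta)$, where $D=\{i:l'_i=l_i\}$. Each $D$ accounts for a fraction at most $p^{-|D|}$ of the terms. Jensen's inequality, used twice, and the subadditivity of $x\mapsto x^s$ give
$$\begin{aligned}\mathrm{KL}(P\|P_0)&\le\mathbb E_\zeta\log\sum_Dp^{-|D|}f_D(\zeta)\\&\le\frac1s\log\sum_Dp^{-s|D|}\,\mathbb Ef_D^{1+s}\\&\le\Delta+\frac bs\log\Big(1+\big(e^{\gamma L}/p\big)^s\Big).\end{aligned}$$
Talagrand's inequality (Talagrand, 1996) provides a coupling of $P$ and $P_0$ whose mean squared Euclidean distance is at most $2\,\mathrm{KL}(P\|P_0)$. Adjoin $l$ to this coupling according to its conditional law given the planted collection, and restrict to the planted positions. ∎

## References

Achlioptas, D., Coja-Oghlan, A., 2008. Algorithmic barriers from phase transitions. In: Proc. IEEE Symposium on Foundations of Computer Science, pp. 793–802.

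Baharav, T. Z., Nicol, P. B., Irizarry, R. A., Ma, R., 2025. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

Baik, J., Silverstein, J. W., 2006. Eigenvalues of large sample covariance matrices of spiked population models. Journal of Multivariate Analysis 97 (6), 1382–1408.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J., 2018. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Transactions on Information Theory 64 (7), 4872–4894.

Baraniuk, R. G., Cevher, V., Duarte, M. F., Hegde, C., 2010. Model-based compressive sensing. IEEE Transactions on Information Theory 56 (4), 1982–2001.

Benaych-Georges, F., Nadakuditi, R. R., 2011. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Advances in Mathematics 227 (1), 494–521.

Bhamidi, S., Dey, P. S., Nobel, A. B., 2017. Energy landscape for large average submatrix detection problems in Gaussian random matrices. Probability Theory and Related Fields 168, 919–983.

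Biroli, G., Guionnet, A., 2020. Large deviations for the largest eigenvalues and eigenvectors of spiked Gaussian random matrices. Electronic Communications in Probability 25.

Cai, T. T., Jiang, T., Li, X., 2021. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. The Annals of Applied Probability 31 (6), 2953–2990.

Couillet, R., McKay, M. Optimal block-sparse PCA for high dimensional correlated samples. Preprint.

Feng, R., Tian, G., Wei, D., Yao, D., 2022. Principal minors of Gaussian orthogonal ensemble. arXiv preprint.

Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics 50, 265–289.

Han, T. S., 1978. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control 36, 133–156.

Hayashi, M., 2006. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Transactions on Information Theory 52 (4), 1562–1575.

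Johnstone, I. M., Lu, A. Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. Journal of the American Statistical Association 104 (486), 682–693.

Meckes, E. S., 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.

Mossel, E., Niles-Weed, J., Sun, N., Zadik, I., 2022. A second moment proof of the spread lemma. arXiv preprint.

Paul, D., 2007. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica 17, 1617–1642.

Perry, A., Wein, A. S., Bandeira, A. S., Moitra, A., 2018. Optimality and sub-optimality of PCA I: Spiked random matrix models. The Annals of Statistics 46 (5), 2416–2451.

Su, W., Qiu, Y., 2025. High-dimensional clustering and signal recovery under block signals. arXiv:2504.08332.

Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis 6, 587–600.

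Wang, L., Paul, D., 2014. Limiting spectral distribution of renormalized separable sample covariance matrices when $p/n\to0$. Journal of Multivariate Analysis 126, 25–52.
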